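# A Short Proof of the Subhessian Theorem for the Lasry–Lions Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Eberhard, Sivakumaran and Wenczel that relates the subjets of a proper, lower semicontinuous, prox-bounded function on $\mathbb R^n$ to those of its Lasry–Lions envelopes with sufficiently small parameters, and recovers the limiting subjet from the Hessians of the envelopes. The proof uses elementary convexity and Rademacher's theorem, and it removes a factor of two from the restrictions on the parameters. The first-order formula in the original statement is false for $f(x)=-|x|$. We prove that it becomes true when gradients are taken only where the envelope agrees with the infimal convolution.

*Mathematics Subject Classification:* 49J52, 49J53, 49L25.

## 1. Introduction

This paper concerns the passage of second-order information between a nonsmooth function and its Lasry–Lions regularizations. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and prox-bounded. For small $\lambda,\mu>0$ the function

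$$f_{\lambda|\mu}(x)=\sup_w\inf_u\Big\{f(u)+\frac{\|u-w\|^2}{2(\lambda+\mu)}-\frac{\|w-x\|^2}{2\mu}\Big\}$$

has a Lipschitz gradient [15, 1]. Benoist [2] and Georgiev and Zlateva [9] used such gradients to reconstruct the Clarke subdifferential. Jourani [14] described the limiting subdifferential through infimal convolutions.

The second-order question was answered by Eberhard, Sivakumaran and Wenczel [8, Theorem 6.3]. They transfer subjets from $f$ to $f_{\lambda|\mu}$ and back, under restrictions on the parameters and the matrices, and deduce that

$$\underline\partial^2 f(x)=\limsup\big\{(\nabla f_{\lambda|\mu}(x'),Q)\ \big|\ x'\in S_2(f_{\lambda|\mu}),\ Q\le\nabla^2 f_{\lambda|\mu}(x')\big\}. \tag{1}$$

Here $\underline\partial^2f$ is the limiting subjet and $S_2$ is the set of points of twice differentiability. The upper limit is taken as

$$(\lambda,\mu)\downarrow(0,0),\qquad x'\to x,\qquad f_{\lambda|\mu}(x')\to f(x). \tag{2}$$

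Their proof, the only one known to us, treats the two convolutions separately. It relies on the theory of rank-one representers [7], on Penot's duality between subhessians and superhessians [16], and on a theorem of Ioffe and Penot on limiting Hessians [12].

The proof below uses none of these. To pass from $f$ to $f_{\lambda|\mu}$, we evaluate the supremum at one explicit point. To pass back, we exhibit two minimizers of a convex function that has only one. Formula (1) then follows from a classical perturbation lemma, which for $C^{1,1}$ functions needs Rademacher's theorem but not Aleksandrov's.

One assertion of [8, Theorem 6.3] cannot be proved. Its part 4 also states that

$$\partial f(x)=\limsup\{\nabla f_{\lambda|\mu}(x')\} \tag{3}$$

under (2). For $f=-|\cdot|$ and $x=0$ the left side is $\{-1,1\}$ and the right side is $[-1,1]$ (Example 4.3). We prove the inclusion $\subseteq$ in (3), and we prove equality when $x'$ is restricted by $f_{\lambda|\mu}(x')=f_\lambda(x')$, where $f_\lambda$ is the infimal convolution. The $C^{1,1}$ assertion of that theorem must also be read as excluding parameters for which the envelope is identically $-\infty$. All its other assertions are contained in Proposition 3.1 and Theorem 4.2. The transfer of subjets is obtained for parameters up to twice as large as in [8].

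Several ingredients are not new.

- The material of Section 3 is standard [15, 1, 17], and our treatment is close to Bernard's [3].
- The shift of subjets under a single convolution is familiar from viscosity theory [5, Appendix]. The matrix $Q(I+\lambda Q)^{-1}$ appears in [7].
- The idea behind the backward transfer is that the Hessian of the double envelope has an extreme eigenvalue where the envelope leaves the single convolution. We attribute it, from memory, to Crandall, Kocan, Soravia and Święch [6]. No result of that paper is used.
- Lemma 4.1 is the $C^{1,1}$ case of the principle of Bony [4] and Jensen [13], in the form given by Harvey and Lawson [10, (1.5)]; see also [12].

The two classical lemmas that we need are proved in the appendix.

## 2. Preliminaries

The norm is Euclidean. Inequalities between symmetric matrices refer to their quadratic forms, and $A>0$ means that $A$ is positive definite. For $\phi:\mathbb R^n\to[-\infty,+\infty]$ and $t>0$ put

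$$\phi_t(x)=\inf_u\Big\{\phi(u)+\frac{\|u-x\|^2}{2t}\Big\},\qquad \phi^t=-(-\phi)_t,\qquad h_t\phi=(\phi_t)^t .$$

The function $\phi^t+\frac1{2t}\|\cdot\|^2$ is a supremum of affine functions, and so is convex. The proximal hull $h_t\phi$ is the supremum of the paraboloids $\alpha-\frac1{2t}\|\cdot-w\|^2$ lying below $\phi$, and $\phi_t\le h_t\phi\le\phi$.

Throughout, $\lambda,\mu>0$ and $s:=\lambda+\mu$. Expanding the squares gives

$$\frac{\|y-u\|^2}{2\lambda}+\frac{\|y-w\|^2}{2\mu}=\frac{\|u-w\|^2}{2s}+\frac{s}{2\lambda\mu}\Big\|y-\frac{\mu u+\lambda w}{s}\Big\|^2. \tag{4}$$

Minimizing in $y$ shows that $(\phi_\lambda)_\mu=\phi_s$, and hence $(\phi^\mu)^\lambda=\phi^s$.

**Definition 2.1.** Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$.

1. If $f(x)$ is finite, the *subjet* $\partial^{2,-}f(x)$ consists of the pairs $(p,Q)$, with $Q$ symmetric, such that
$$f(x+d)\ge f(x)+\langle p,d\rangle+\tfrac12\langle Qd,d\rangle+o(\|d\|^2)\quad\text{as }d\to0 .$$
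It is empty if $f(x)=+\infty$.
2. We write $x\in S_2(f)$ if equality holds above for some pair, which is then denoted by $(\nabla f(x),\nabla^2f(x))$.
3. The *proximal subdifferential* $\partial_pf(x)$ consists of the first components of the pairs in $\partial^{2,-}f(x)$.
4. The *limiting subjet* $\underline\partial^2f(x)$ and the *limiting subdifferential* $\partial f(x)$ are the upper limits of $\partial^{2,-}f(y)$ and $\partial_pf(y)$ as $y\to x$ and $f(y)\to f(x)$.

Item 1 is the usual equivalent form of the definition by $C^2$ test functions [5, Section 2]; both forms are used in [8]. The subjet and the limiting subjet are stable under replacing $Q$ by a smaller symmetric matrix.

From now on $f$ is proper, lower semicontinuous and *prox-bounded*, that is,

$$\bar r(f):=\inf\{r\ge0\mid f+\tfrac r2\|\cdot\|^2\text{ is bounded below}\}<\infty .$$

Put $\bar\lambda=1/\bar r(f)\in(0,+\infty]$. For $0<t<\bar\lambda$ the infimum defining $f_t(x)$ is finite and attained, by coercivity and lower semicontinuity. The function $f_t$ is then continuous, since $f_t-\frac1{2t}\|\cdot\|^2$ is finite and concave.

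For $p\in\partial_pf(x)$, let $\bar r(f,x,p)$ be the least $r\ge0$ such that

$$f(x+d)\ge f(x)+\langle p,d\rangle-\tfrac r2\|d\|^2\quad\text{for all }d. \tag{5}$$

Such an $r$ exists: the subjet inequality supplies one for small $d$, and prox-boundedness supplies one for the remaining $d$. Clearly $\bar r(f,x,p)\ge\bar r(f)$.

**Definition 2.2.** We set $f_{\lambda|\mu}:=h_\mu(f_\lambda)=(f_{\lambda+\mu})^\mu$. For $\mu<\lambda$ we set $f_{\lambda,\mu}:=(f_\lambda)^\mu=f_{(\lambda-\mu)|\mu}$.

## 3. Basic Properties of the Double Envelope

This section proves the regularity and approximation statements with which [8, Theorem 6.3] begins. We use the following classical criterion [15, 11], proved in the appendix.

> **(C)** If $g:\mathbb R^n\to\mathbb R$ is such that $g+\frac L2\|\cdot\|^2$ is convex and $g-\frac L2\|\cdot\|^2$ is concave for some $L>0$, then $g\in C^{1,1}(\mathbb R^n)$.

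**Proposition 3.1.** *Let $f$ be proper, lower semicontinuous and prox-bounded, and let $0<\lambda<\bar\lambda$.*

1. *For every $\mu>0$,*
$$f_{\lambda+\mu}\le f_{\lambda|\mu}=(f_{\lambda+\mu})^\mu=(h_{\lambda+\mu}f)_\lambda\le f_\lambda\le f. \tag{6}$$
*If $f_{\lambda+\mu}\not\equiv-\infty$, in particular if $\lambda+\mu<\bar\lambda$, then $f_{\lambda|\mu}$ is finite and $C^{1,1}$, and $f_{\lambda|\mu}+\frac1{2\mu}\|\cdot\|^2$ is convex. Otherwise $f_{\lambda|\mu}\equiv-\infty$. In particular, $f_{\lambda,\mu}$ is $C^{1,1}$ for $0<\mu<\lambda$.*
2. *As $\mu\downarrow0$, $f_{\lambda|\mu}$ increases to $f_\lambda$. The convergence is locally uniform, and hence epigraphical.*
3. *The function $h_\lambda f+\frac1{2\lambda}\|\cdot\|^2$ is proper and convex. For $\eta>0$ and $\nu=(\frac1\lambda+\frac1\eta)^{-1}$, the function*
$$\Big(h_\lambda f+\frac{\|\cdot\|^2}{2\lambda}\Big)_\eta(x)=(h_\lambda f)_\nu\Big(\frac{\lambda x}{\lambda+\eta}\Big)+\frac{\|x\|^2}{2(\lambda+\eta)} \tag{7}$$
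*is finite and convex. Moreover, $(h_\lambda f)_\nu$ is $C^{1,1}$ and para-convex (convex up to a multiple of $\|\cdot\|^2$).*

**Proof.** *Part 1.* Write $g=f_{\lambda|\mu}$. The inequalities in (6) follow from $\phi_\mu\le h_\mu\phi\le\phi$ with $\phi=f_\lambda$. If $f_s\equiv-\infty$, then $g$ and $(h_sf)_\lambda$ are identically $-\infty$. Otherwise $-\infty<g\le f_\lambda<+\infty$, and $g+\frac1{2\mu}\|\cdot\|^2$ is convex. By (4),

$$g(y)-\frac{\|y\|^2}{2\lambda}=\sup_w\inf_{u\in\operatorname{dom}f}\Big\{f(u)+\frac{\|u\|^2-2\langle u,y\rangle}{2\lambda}-\frac{s}{2\lambda\mu}\Big\|y-\frac{\mu u+\lambda w}{s}\Big\|^2\Big\}.$$

The expression in braces is jointly concave in $(y,w)$, and so is its infimum over $u$. The supremum over $w$ is therefore concave in $y$, and (C) gives $g\in C^{1,1}$.

A finite concave function is the infimum of its affine majorants. Thus $g$ is the infimum of the paraboloids $\alpha+\frac1{2\lambda}\|\cdot-u\|^2$ lying above it, which says that $g=(g^\lambda)_\lambda$. Since $g^\lambda=(f_s)^s=h_sf$, this completes (6).

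*Part 2.* For $\delta>0$ we have $f_{\lambda|(\mu+\delta)}=(h_\delta(f_s))^\mu\le(f_s)^\mu$, which is the monotonicity. The function $t\mapsto f_{1/t}(x)$ is finite and concave on $(\bar r(f),\infty)$, hence continuous. So $f_{\lambda+\mu}\to f_\lambda$ pointwise, and (6) and Dini's theorem give the claim.

*Part 3.* The function $h_\lambda f+\frac1{2\lambda}\|\cdot\|^2$ is convex, and it is proper because $f_\lambda\le h_\lambda f\le f$. The left side of (7) is convex, being a partial infimum of a jointly convex function. The identity (7) follows from (4) with $(u,w,\mu)$ replaced by $(0,x,\eta)$. Finally $(h_\lambda f)_\nu=f_{\nu|(\lambda-\nu)}$ by (6), so Part 1 gives the remaining claims. □

## 4. Subhessians of the Double Envelope

It is convenient to record the base point and the function value along with each subjet. Put

$$\Gamma(\phi)=\{(y,\phi(y),p,Q)\mid(p,Q)\in\partial^{2,-}\phi(y)\},$$

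$$H(\phi)=\{(y,\phi(y),\nabla\phi(y),Q)\mid y\in S_2(\phi),\ Q\le\nabla^2\phi(y)\}.$$

Closures are taken with the second coordinate ranging over $\mathbb R\cup\{+\infty\}$. Thus $(p,Q)\in\underline\partial^2f(x)$ means exactly that $(x,f(x),p,Q)\in\operatorname{cl}\Gamma(f)$. The next lemma is proved in the appendix.

**Lemma 4.1.** *If $g\in C^{1,1}(\mathbb R^n)$, then $H(g)\subseteq\Gamma(g)\subseteq\operatorname{cl}H(g)$.*

In the notation of [8], the matrix $Q(I+tQ)^{-1}$ that appears below is written $2(\frac12Q)_t$.

**Theorem 4.2.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and prox-bounded. In 1–3, let $\lambda,\mu>0$ and $\lambda+\mu<\bar\lambda$.*

1. *If $(p,Q)\in\partial^{2,-}f(x)$, $(\lambda+\mu)\,\bar r(f,x,p)<1$ and $I+(\lambda+\mu)Q\ge0$, then*
$$\big(p,Q(I+\lambda Q)^{-1}\big)\in\partial^{2,-}f_{\lambda|\mu}(x+\lambda p)\quad\text{and}\quad f_{\lambda|\mu}(x+\lambda p)=f(x)+\tfrac\lambda2\|p\|^2 .$$
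2. *If $(p,Q)\in\partial^{2,-}f_{\lambda|\mu}(x)$ and $I+\mu Q>0$, then both $(p,Q)$ and $(p,Q(I+\mu Q)^{-1})$ belong to $\partial^{2,-}f(x-\lambda p)$, and*
$$f_{\lambda|\mu}(x)=f_\lambda(x)=f(x-\lambda p)+\tfrac\lambda2\|p\|^2. \tag{8}$$
3. *Statement 2 remains true with $\underline\partial^2$ in place of $\partial^{2,-}$ in both the hypothesis and the conclusion.*
4. *For every $x$, with upper limits taken under (2), formula (1) holds and*
$$\partial f(x)=\limsup\big\{\nabla f_{\lambda|\mu}(x')\ \big|\ f_{\lambda|\mu}(x')=f_\lambda(x')\big\}. \tag{9}$$
*Both formulas remain true if $(\lambda,\mu)$ is confined to any given sequence of positive pairs tending to $(0,0)$.*

**Proof.** Write $g=f_{\lambda|\mu}=(f_s)^\mu$.

*Part 1.* Let $\tilde f(d)=f(x+d)-f(x)-\langle p,d\rangle$. Completing the square in each convolution gives

$$\tilde f_{\lambda|\mu}(d)=g(x+\lambda p+d)-f(x)-\tfrac\lambda2\|p\|^2-\langle p,d\rangle .$$

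So we may assume that $x=p=0$ and $f(0)=0$. Then $f\ge-\frac r2\|\cdot\|^2$ by (5), where $rs<1$. Also $I+\lambda Q=\frac\mu sI+\frac\lambda s(I+sQ)>0$.

Given $d$, put

$$v=(I+\lambda Q)^{-1}d,\qquad w=v+sQv=d+\mu Qv,$$

and let $u$ attain the infimum $f_s(w)$. Comparison with the point $0$ gives

$$-\frac r2\|u\|^2+\frac{\|u-w\|^2}{2s}\le f_s(w)\le\frac{\|w\|^2}{2s}.$$

Hence $(1-rs)\|u\|\le2\|w\|$. Thus $u=O(\|d\|)$, and so $f(u)\ge\frac12\langle Qu,u\rangle+o(\|d\|^2)$.

The quadratic $y\mapsto\frac12\langle Qy,y\rangle+\frac1{2s}\|y-w\|^2$ is convex and is stationary at $v$, so it is minimal there. Therefore

$$\begin{aligned}
g(d)&\ge f(u)+\frac{\|u-w\|^2}{2s}-\frac{\|w-d\|^2}{2\mu}\\
&\ge\tfrac12\langle Qv,v\rangle+\tfrac s2\|Qv\|^2-\tfrac\mu2\|Qv\|^2+o(\|d\|^2)\\
&=\tfrac12\langle Q(I+\lambda Q)^{-1}d,d\rangle+o(\|d\|^2).
\end{aligned}$$

For $d=0$ we have $u=w=0$, and the first line gives $g(0)\ge0$. Since $g(0)\le f(0)=0$, both claims follow.

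*Part 2.* Put $w=x+\mu p$ and $\Phi=g+\frac1{2\mu}\|\cdot-w\|^2$. The function $\Phi$ is convex, and $\Phi\ge f_s(w)$ by the definition of $g$. Its subjet at $x$ contains $(0,Q+\mu^{-1}I)$, and this matrix is positive definite. So $x$ is a strict local minimizer of $\Phi$, and hence its only global minimizer.

Let $u$ attain the infimum $f_s(w)$, and put $z=(\mu u+\lambda w)/s$. Using $g\le f_\lambda$ and then (4), we obtain

$$f_s(w)\le\Phi(x)\le\Phi(z)\le f_\lambda(z)+\frac{\|z-w\|^2}{2\mu}\le f(u)+\frac{\|z-u\|^2}{2\lambda}+\frac{\|z-w\|^2}{2\mu}=f_s(w).$$

Equality holds throughout. Hence $z=x$, which means $u=x-\lambda p$, and (8) follows. For every $d$,

$$f(u+d)+\tfrac\lambda2\|p\|^2\ge f_\lambda(x+d)\ge g(x+d),$$

with equality at $d=0$. Therefore $(p,Q)\in\partial^{2,-}f(u)$. The claim about the second pair follows because

$$Q-Q(I+\mu Q)^{-1}=\mu\,Q(I+\mu Q)^{-1}Q\ge0. \tag{10}$$

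*Part 3.* Take $x_k\to x$ and $(p_k,Q_k)\in\partial^{2,-}g(x_k)$ tending to $(p,Q)$. For large $k$ we have $I+\mu Q_k>0$. Part 2 then gives $(p_k,Q_k)\in\partial^{2,-}f(u_k)$, where $u_k=x_k-\lambda p_k\to u:=x-\lambda p$, and

$$f(u_k)=g(x_k)-\tfrac\lambda2\|p_k\|^2\to g(x)-\tfrac\lambda2\|p\|^2 .$$

By lower semicontinuity,

$$g(x)\le f_\lambda(x)\le f(u)+\tfrac\lambda2\|p\|^2\le g(x).$$

This proves (8) and shows that $f(u_k)\to f(u)$. Thus $(p,Q)\in\underline\partial^2f(u)$, and (10) gives the second pair.

*Part 4.* It suffices to treat an arbitrary sequence $(\lambda_k,\mu_k)\to(0,0)$ of positive pairs with $\lambda_k+\mu_k<\bar\lambda$. Put $g_k=f_{\lambda_k|\mu_k}$. We claim that

$$\operatorname{cl}\Gamma(f)\subseteq\liminf_kH(g_k)\quad\text{and}\quad\limsup_kH(g_k)\subseteq\operatorname{cl}\Gamma(f). \tag{11}$$

Let $(y,f(y),p,Q)\in\Gamma(f)$. For large $k$, Part 1 and Lemma 4.1 give

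$$\big(y+\lambda_kp,\ f(y)+\tfrac{\lambda_k}2\|p\|^2,\ p,\ Q(I+\lambda_kQ)^{-1}\big)\in\Gamma(g_k)\subseteq\operatorname{cl}H(g_k).$$

These points tend to $(y,f(y),p,Q)$. A lower limit of sets is closed, so the first inclusion follows.

Conversely, suppose that $(x_k,\alpha_k,p_k,Q_k)\in H(g_k)$ converges along a subsequence. Along it $Q_k$ is bounded, so eventually $I+\mu_kQ_k>0$. By Part 2,

$$\big(x_k-\lambda_kp_k,\ \alpha_k-\tfrac{\lambda_k}2\|p_k\|^2,\ p_k,\ Q_k\big)\in\Gamma(f),$$

and these points have the same limit. This proves (11). Fixing the first two coordinates at $(x,f(x))$ gives (1).

For (9), put

$$C_k=\{(y,g_k(y),\nabla g_k(y))\mid g_k(y)=f_{\lambda_k}(y)\}.$$

Let $p\in\partial_pf(y)$, and choose $Q$ with $(p,Q)\in\partial^{2,-}f(y)$. By (11), $(y,f(y),p,Q)$ is a limit of points $(x_k,\alpha_k,p_k,Q_k)\in H(g_k)$. As above, Part 2 applies for large $k$, and (8) gives $(x_k,\alpha_k,p_k)\in C_k$. So the closed set $\liminf_kC_k$ contains every such triple $(y,f(y),p)$. It therefore contains $(x,f(x),p)$ for every $p\in\partial f(x)$. This is the inclusion $\subseteq$ in (9).

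Finally, suppose that $g(x')=f_\lambda(x')$, and let $u$ attain the infimum $f_\lambda(x')$. The paraboloid $f(u)+\frac1{2\lambda}\|\cdot-u\|^2$ lies above $g$ and touches it at $x'$. Hence $p':=\nabla g(x')=(x'-u)/\lambda$. The minimality of $u$ says that $(p',-\lambda^{-1}I)\in\partial^{2,-}f(u)$. Thus

$$p'\in\partial_pf(x'-\lambda p')\quad\text{and}\quad f(x'-\lambda p')=g(x')-\tfrac\lambda2\|p'\|^2 .$$

If $p'\to p$ under (2), it follows that $p\in\partial f(x)$. □

Parts 1–3 of [8, Theorem 6.3] assume $\lambda+\mu<1/(2\bar r)$, where $\bar r=\bar r(f,x,p)$ in the first part and $\bar r=\bar r(f)$ in the other two. They are therefore special cases of the statements above. Formula (9) implies the inclusion $\subseteq$ in (3). The reverse inclusion fails.

**Example 4.3.** Let $f(x)=-|x|$ on $\mathbb R$. Then $\partial_pf(0)=\emptyset$ and $\partial f(0)=\{-1,1\}$. Direct computation gives $f_t(x)=-|x|-t/2$ and

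$$f_{\lambda|\mu}(x)=\begin{cases}-\dfrac{x^2}{2\mu}-\dfrac{\lambda+\mu}{2},&|x|\le\mu,\\[2mm]-|x|-\dfrac\lambda2,&|x|\ge\mu.\end{cases}$$

For $|\theta|\le1$, the points $x'=\theta\mu$ satisfy (2) with $x=0$, and $f_{\lambda|\mu}'(x')=-\theta$. So the right side of (3) is $[-1,1]$.

The extra slopes occur on $|x'|<\mu$, which is exactly the set where $f_{\lambda|\mu}<f_\lambda$. There the second derivative equals $-1/\mu$, which tends to $-\infty$, so these points contribute nothing to (1). The example also shows that the condition $I+\mu Q>0$ in Part 2 cannot be weakened to $I+\mu Q\ge0$.

This convexification agrees with the gradient formula of Simões, Themelis and Patrinos [18, Corollary II.4], which involves the convex hull of the proximal mapping.

**Remark 4.4.** If $-f$ is proper, lower semicontinuous and prox-bounded, Theorem 4.2 applied to $-f$ gives the corresponding results for the superjets of $f$ and the envelopes $-(-f)_{\lambda|\mu}$; compare [8, Theorem 6.4].

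## 5. Appendix

The first argument is that of [3, Lemma 6], where it is credited to Fathi.

**Proof of (C).** At each $x$, convexity and concavity provide vectors $a,b$ such that

$$\langle a,d\rangle-\tfrac L2\|d\|^2\le g(x+d)-g(x)\le\langle b,d\rangle+\tfrac L2\|d\|^2\quad\text{for all }d.$$

Letting $d\to0$ shows that $a=b=\nabla g(x)$. So the remainder $R(x,d)=g(x+d)-g(x)-\langle\nabla g(x),d\rangle$ satisfies $|R(x,d)|\le\frac L2\|d\|^2$. Now

$$\langle\nabla g(x+d)-\nabla g(x),e\rangle=R(x,d+e)-R(x,d)-R(x+d,e).$$

Taking the supremum over $\|e\|=\|d\|$ gives $\|\nabla g(x+d)-\nabla g(x)\|\le3L\|d\|$. □

The second argument uses two standard facts about a Lipschitz map $\mathbb R^n\to\mathbb R^n$. It is differentiable almost everywhere (Rademacher's theorem), and it sends Lebesgue null sets to null sets.

**Proof of Lemma 4.1.** The first inclusion is immediate. Let $(p,Q)\in\partial^{2,-}g(x)$, so that $p=\nabla g(x)$, and let $\varepsilon>0$. The function

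$$\psi(y)=g(y)-\langle p,y-x\rangle-\tfrac12\langle(Q-\varepsilon I)(y-x),y-x\rangle$$

has a strict local minimum at $x$. Choose a closed ball $B$ centred at $x$, of radius less than $\varepsilon$, with $\min_{\partial B}\psi>\psi(x)$. For every sufficiently small vector $a$, the function $\psi-\langle a,\cdot\rangle$ attains its minimum over $B$ at an interior point $y$, and $\nabla\psi(y)=a$.

The set $N$ where the Lipschitz map $\nabla\psi$ is not differentiable is null, and so is $\nabla\psi(N)$. Choose a small $a\notin\nabla\psi(N)$. Then $y\notin N$, so $\nabla g$ is differentiable at $y$. Integrating $\nabla g$ along segments from $y$ shows that $y\in S_2(g)$.

Minimality gives $\nabla^2\psi(y)\ge0$, that is, $Q-\varepsilon I\le\nabla^2g(y)$. Hence $(y,g(y),\nabla g(y),Q-\varepsilon I)\in H(g)$. As $\varepsilon\downarrow0$, these points tend to $(x,g(x),p,Q)$. □

## References

[1] H. Attouch, D. Azé: Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry-Lions method, Ann. Inst. Henri Poincaré, Anal. Non Linéaire 10 (1993) 289–312.

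[2] J. Benoist: Sur la convergence de la dérivée de la régularisée de Lasry-Lions, C. R. Acad. Sci., Paris, Sér. I 315 (1992) 941–944.

[3] P. Bernard: Lasry-Lions regularization and a lemma of Ilmanen, Rend. Sem. Mat. Univ. Padova 124 (2010) 221–229. Numbering as in arXiv:1001.3129.

[4] J.-M. Bony: Principe du maximum dans les espaces de Sobolev, C. R. Acad. Sci., Paris, Sér. A 265 (1967) 333–336.

[5] M. G. Crandall, H. Ishii, P.-L. Lions: User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992) 1–67.

[6] M. G. Crandall, M. Kocan, P. Soravia, A. Święch: On the equivalence of various weak notions of solutions of elliptic PDE's with measurable ingredients, in: Progress in Elliptic and Parabolic Partial Differential Equations, Pitman Res. Notes Math. Ser. 350, Longman, Harlow (1996) 136–162.

[7] A. Eberhard, M. Nyblom, D. Ralph: Applying generalised convexity notions to jets, in: Generalised Convexity, Generalised Monotonicity: Recent Results, Kluwer, Dordrecht (1998) 111–157.

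[8] A. Eberhard, R. Sivakumaran, R. Wenczel: On the variational behaviour of the subhessians of the Lasry-Lions envelope, J. Convex Analysis 13 (2006) 647–685.

[9] P. Georgiev, N. Zlateva: Reconstruction of the Clarke subdifferential by Lasry-Lions regularization, J. Math. Anal. Appl. 248 (2000) 415–428.

[10] F. R. Harvey, H. B. Lawson, Jr.: Notes on the differentiation of quasi-convex functions, arXiv:1309.1772.

[11] J.-B. Hiriart-Urruty, Ph. Plazanet: Moreau's theorem revisited, Ann. Inst. Henri Poincaré, Anal. Non Linéaire 6, Suppl. (1989) 325–338.

[12] A. D. Ioffe, J.-P. Penot: Limiting subhessians, limiting subjets and their calculus, Trans. Amer. Math. Soc. 349 (1997) 789–807.

[13] R. Jensen: The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations, Arch. Rational Mech. Anal. 101 (1988) 1–27.

[14] A. Jourani: Limit-superior of subdifferentials of uniformly convergent functions, Positivity 3 (1999) 33–47.

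[15] J.-M. Lasry, P.-L. Lions: A remark on regularization in Hilbert spaces, Isr. J. Math. 55 (1986) 257–266.

[16] J.-P. Penot: Sub-Hessians, super-Hessians and conjugation, Nonlinear Anal. 23 (1994) 689–702.

[17] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[18] M. Simões, A. Themelis, P. Patrinos: Lasry-Lions envelopes and nonconvex optimization: a homotopy approach, arXiv:2103.08533.
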